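# On data-driven control: informativity of input-output data with cross-covariance bounds logarithmic in the model order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informativity tests ask for one controller that works for all systems compatible with the data and a noise bound. For stochastic noise, the bound is normally chosen so that the true system is compatible with high probability. It then grows linearly with the lag $l$ of the model. We show that a cross-covariance bound of order $p+m+\ln(l/\delta)$ suffices for $p$ outputs and $m$ inputs. With probability $1-\delta$, every resulting stability, $\mathcal H_\infty$ or common $\mathcal H_2$ certificate holds for the true system, whether or not that system is compatible. This requires sub-Gaussian moving-average noise with known bounds on size and memory, and instruments that pass a check on the data.

For Gaussian white noise and well-conditioned experiments with white excitation, two further results hold. First, if the data length satisfies $N\gtrsim l\ln^4l$ and $\delta$ is polynomially small in $N$, the test certifies stabilization at essentially the shortest length possible for any method when $p=1$, and within essentially a factor two otherwise. Second, for scalar systems and fixed $\delta$, it needs $O(l\ln^4 l)$ samples, whereas every method that stabilizes an ellipsoid containing the true system needs order $l^2$ in the worst case.

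## I. Introduction

A controller designed from noisy data should come with a guarantee for the system that produced the data. A basic question is how many samples such a guarantee requires, whichever design method is used.

In the indirect approach, one identifies a model with a confidence ellipsoid and designs a robust controller. The resulting dependence of experimental effort on model order is studied in [1], and alternatives to the ellipsoid in input design are studied in [2]. Bombois, Anderson and Gevers [3] observed that the frequency-domain image of an ellipsoid has a higher probability level than the ellipsoid itself. For finite impulse responses and prescribed open-loop inputs, uniformity over frequency costs only a logarithm of the order [4].

The informativity framework [5], [6] works directly with the set of systems compatible with the data. Steentjes, Lazar and Van den Hof [7] developed it for input-output data under the cross-covariance bounds of [8], leaving the instruments and the size of the bound to the user. Exact conditions for quadratic stabilization and performance from input-output data have since been obtained [9], [10], as have finite-sample sets for stochastic noise [11], [12]. These guarantees rest on the true system belonging to the set.

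In this paper we remove that requirement and determine what it costs. Theorem 1 shows that the tests of [7] remain valid with a bound logarithmic in $l$, for a single open- or closed-loop trajectory of a possibly unstable system. Theorem 2 is a converse for Gaussian white noise and small $\delta$, covering all design methods and linear controllers of all orders. For experiments with white excitation, Theorems 3 and 4 give the threshold and the quadratic gap described in the abstract.

Several ingredients have precedents. Sets smaller than confidence regions are used in robust optimization [13]. Our instruments are a blockwise version of the decorrelation of [14], in the manner of the golfing scheme [15]. Bounding a supremum through the length of a curve goes back to [16]. Change-of-measure lower bounds are known for identification [17] and for stabilization of particular hard systems [18]. Our converse applies at every system, and must handle the fact that the system on which a controller fails depends on that controller.

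## II. Input-output data: calibrated cross-covariance bounds

We study systems
$$A(q^{-1})y(t)=B(q^{-1})u(t)+e(t),$$
with $y\in\mathbb R^p$, $u\in\mathbb R^m$, polynomial matrices $A,B$ of degree at most $l$, and $A(0)=I$. Put $s:=p+m$, $d:=sl+m$, $w:=\operatorname{col}(y,u)$ and
$$\zeta(t):=\operatorname{col}(y(t-1),\dots,y(t-l),u(t-1),\dots,u(t-l)).$$
The regressor $\varphi:=\operatorname{col}(\zeta,u)\in\mathbb R^d$ equals $\Psi(q^{-1})w$ for a fixed $d\times s$ polynomial matrix $\Psi$ of degree $l$. The system reads $y=\Theta\varphi+e$, and its true parameter is $\Theta_0$. Collecting the samples $t=0,\dots,N-1$ in columns gives
$$Y=\Theta_0\Phi+E .$$
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\|\cdot\|_\infty$ for the supremum of the spectral norm on the unit circle.

### A. The noise bound

**Assumption 1.** For a filtration $(\mathcal F_t)$, $y$ is adapted and $u(t)$ is $\mathcal F_{t-1}$-measurable. The noise is $e=H(q^{-1})e_0$, where $H(\xi)=\sum_{j=0}^hH_j\xi^j$, $\|H\|_\infty\le\sigma$, and $e_0$ is adapted with
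$$\mathbb E[\exp(a^\top e_0(t))\mid\mathcal F_{t-1}]\le \exp(|a|^2/2)\quad\text{for all }a.$$
The numbers $l,h,\sigma$ are known, but $H$ is not.

Fix an accuracy parameter $\varepsilon\in(0,0.1]$.

**Definition 1.** An *instrument* consists of $\mathcal F_{t-h-1}$-measurable vectors $r(t)\in\mathbb R^d$ that vanish before a fixed time $t_0$, and an invertible $\mathcal F_{t_0-h-1}$-measurable matrix $S$. Let $R:=[r(0)\ \cdots\ r(N-1)]$ and $G:=\Phi R^\top$. The instrument is *calibrated* on a data set if
$$RR^\top\preceq I,\qquad \|S^{-1}G-I\|\le\varepsilon/d .$$

Calibration says that the cross-covariance of regressor and instrument is close to a value announced in advance. It can be checked on the data.

We use the bound $ER^\top RE^\top\preceq\beta^2I$ of [7], with
$$\beta=\beta(\delta):=(1+5\varepsilon)\,\sigma\sqrt{2\ln(3d^2/\delta)+6s\ln(3/\varepsilon)},\qquad \delta\in(0,1).\tag{1}$$
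We do not assume that the actual noise satisfies this bound. Define
$$\mathcal B(\Theta,G,\beta):=\{\Theta+\Delta\mid\|\Delta G\|\le\beta\}.$$
Under calibration, $G$ is invertible and the set of compatible systems is
$$\Sigma_\beta:=\{\Theta\mid\|(Y-\Theta\Phi)R^\top\|\le\beta\}=\mathcal B(\hat\Theta,G,\beta),\qquad \hat\Theta:=YR^\top G^{-1}.$$

### B. Choice of the instrument

Let $J:=\lceil\ln d\rceil$, $n_b:=\lceil(J+4)/\varepsilon\rceil$, $\mu:=1/n_b$ and $M:=n_b-J-1$. Divide the record into consecutive blocks $I_1,\dots,I_{n_b}$ of equal length, discarding fewer than $n_b$ samples.

Let $S_0$ be invertible and determined by the first block. Let $\psi(t)\in\mathbb R^d$ be $\mathcal F_{t-h-1}$-measurable, and zero on $I_1$ and on the first $h$ samples of each block. For $t\in I_j$, define recursively
$$\tilde r(t):=\begin{cases}\psi(t)/M,&j\le M+1,\\ \Gamma_{j-1}^\top\psi(t),&j>M+1,\end{cases}\qquad \Gamma_j:=I-S_0^{-1}\!\!\sum_{t\in I_1\cup\dots\cup I_j}\!\!\varphi(t)\tilde r(t)^\top .$$
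Then $(r,S):=\frac{\sqrt M}{1+\mu}(\tilde r,S_0)$ is an instrument.

For $h=0$, the *standard instrument* uses $S_0=Q_1^{1/2}$ and $\psi=S_0^{-1}\varphi$ after the first block, where $Q_j:=\sum_{I_j}\varphi\varphi^\top$. If $Q_1$ is singular, take $S_0=I$ and $\psi=0$.

**Proposition 1.** *The instrument is calibrated if, for all $j\ge2$,*
$$\Big\|S_0^{-1}\sum_{I_j}\varphi\psi^\top-I\Big\|\le\mu,\qquad\sum_{I_j}\psi\psi^\top\preceq(1+\mu)I.$$
*For the standard instrument this holds if $0\prec(1-\mu)Q_1\preceq Q_j\preceq(1+\mu)Q_1$ for all $j$, and then $GG^\top\succeq(1-2\varepsilon)\sum_jQ_j$.*

*Proof.* Averaging gives $\|\Gamma_{M+1}\|\le\mu$. For later blocks, $\Gamma_j=(I-S_0^{-1}\sum_{I_j}\varphi\psi^\top)\Gamma_{j-1}$. Hence $\|S^{-1}G-I\|=\|\Gamma_{n_b}\|\le\mu^{J+1}\le\varepsilon/d$. Also
$$\sum_t\tilde r\tilde r^\top\preceq(1+\mu)\Big(\frac1M+\frac{\mu^2}{1-\mu^2}\Big)I\preceq\frac{(1+\mu)^2}{M}I .$$
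In the standard case,
$$SS^\top\succeq\frac{M}{n_b(1+\mu)^3}\sum_jQ_j\succeq(1-\varepsilon)\sum_jQ_j.$$
The last claim follows from $GG^\top\succeq(1-\varepsilon/d)^2SS^\top$ and $d\ge3$. ∎

### C. Output-feedback control

A controller is an equation $C(q^{-1})u=D(q^{-1})y$, with polynomial matrices of any degree satisfying $C(0)=I$ and $D(0)=0$. Write $K:=[-D\ \ C]$ and
$$P_{\Theta,K}(\xi):=\begin{bmatrix}[I\ \ 0]-\Theta\Psi(\xi)\\K(\xi)\end{bmatrix}.$$
With past samples as the state, the closed-loop matrix $A_K(\Theta)$ is affine in $\Theta$. Its nonzero eigenvalues are the reciprocals of the zeros of $\det P_{\Theta,K}$.

Let $z=F\varphi$ be a performance output and $T$ the closed-loop map from $e$ to $z$. We say that $K$ *achieves* $\gamma\in(0,\infty]$ for $\Theta$ if $A_K(\Theta)$ is stable and $\|T\|_\infty<\gamma$. The case $\gamma=\infty$ is stabilization.

**Definition 2.** The data are *informative for performance $\gamma$* if the instrument is calibrated and some controller achieves $\gamma$ on all of $\Sigma_\beta$.

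For given $K$ and $\gamma$, a *witness* against $\Theta$ is a pair $(\xi,w)$, with $|\xi|=1$ and $0\ne w=\operatorname{col}(w_y,w_u)\in\mathbb C^s$, such that
$$K(\xi)w=0,\qquad|w_y-\Theta v|\le\gamma^{-1}|Fv|,\qquad v:=\Psi(\xi)w .$$
A stabilizing controller achieves $\gamma$ exactly when there is no witness. A closed-loop eigenvalue on the unit circle also gives a witness. Continuity of eigenvalues therefore yields the following principle.

**(W)** *If $K$ stabilizes one member of a convex set and no member has a witness, then $K$ achieves $\gamma$ on the whole set.*

## III. Informativity for stabilization and performance

A witness involves $\Theta$ only through its action on one sinusoidal regressor. We therefore introduce
$$\mathcal L(\omega):=\{\operatorname{Re}(\Psi(e^{i\omega})w)\mid w\in\mathbb C^s\},\qquad\|\Delta\|_G:=\sup_\omega\ \sup_{0\ne v\in\mathcal L(\omega)}\frac{|\Delta v|}{|G^{-1}v|}.$$
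Each $\mathcal L(\omega)$ has dimension at most $2s$. Separating real and imaginary parts gives
$$|\Delta v|\le\|\Delta\|_G\,|G^{-1}v|\quad\text{for all } v=\Psi(e^{i\omega})w,\ w\in\mathbb C^s.\tag{2}$$
Although $\|\Delta\|_G$ can be much smaller than $\|\Delta G\|$, the two norms define the same robust control problem.

**Lemma 1.** *If $K$ achieves $\gamma$ on $\mathcal B(\Theta,G,\beta)$, then it achieves $\gamma$ for every $\Theta+\Delta$ with $\|\Delta\|_G\le\beta$.*

*Proof.* Suppose such a system has a witness with regressor $v$. Let $\Pi$ be the orthogonal projector onto $G^{-1}\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v)$, and put $\Delta':=\Delta G\Pi G^{-1}$. Then $\|\Delta'G\|\le\beta$ and $\Delta'v=\Delta v$. Thus $\Theta+\Delta'\in\mathcal B(\Theta,G,\beta)$ has a witness, a contradiction. Apply (W). ∎

**Lemma 2.** *For every invertible $G$ and $\eta\in(0,1]$ there are at most $7d/\eta$ orthogonal projectors $\Pi_j$, of rank between $1$ and $2s$, with the following property. For each $\omega$, some $j$ satisfies $|g-\Pi_jg|\le\eta|g|$ for all $g\in G^{-1}\mathcal L(\omega)$.*

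*Proof.* The space $G^{-1}\mathcal L(\omega)$ is the range of $Z(\omega):=G^{-1}[\operatorname{Re}\Psi(e^{i\omega})\ \operatorname{Im}\Psi(e^{i\omega})]$. Let $k\le 2s$ be the maximal rank of $Z$. Choose $k$ columns whose exterior product $a(\omega)$ is not identically zero. This product is a trigonometric polynomial of degree at most $kl$.

Outside the finitely many zeros of $a$, the projector $\Pi(\omega)$ onto the range of $Z(\omega)$ is a bounded rational function of $e^{i\omega}$. It extends smoothly to all $\omega$, and $\Pi Z=Z$ persists by continuity.

For two $k$-planes with principal angles $\theta_i$, the projectors are at distance $\sin\theta_{\max}$. The unit exterior products have inner product $\pm\prod_i\cos\theta_i$, so their angle is at least $\theta_{\max}$. Hence the length of $\Pi(\cdot)$ in spectral norm is at most the length of $a/|a|$.

By Crofton's formula, the latter is $\pi$ times the mean number of intersections with a uniformly random hyperplane through the origin. There are almost surely at most $2kl$ intersections, so the length is at most $4\pi d$. Divide the curve into $\lceil2\pi d/\eta\rceil\le7d/\eta$ arcs of equal length and take their midpoints. ∎

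**Lemma 3.** *Under Assumption 1, the probability that the instrument is calibrated and $\|\hat\Theta-\Theta_0\|_G>\beta(\delta)$ is at most $\delta$.*

*Proof.* Condition on $\mathcal F_{t_0-h-1}$, so that $S$ is fixed. Put $W:=ER^\top$ and extend $r$ by zero. For fixed unit vectors $a$ and $g$,
$$a^\top Wg=\sum_{t\ge t_0-h}c(t)^\top e_0(t),\qquad c(t):=\sum_{j=0}^hH_j^\top a\;r(t+j)^\top g .$$
Here $c(t)$ is $\mathcal F_{t-1}$-measurable, and Parseval's identity gives $\sum|c(t)|^2\le\sigma^2|R^\top g|^2$. The supermartingale $\exp(\lambda\sum c^\top e_0-\frac{\lambda^2}2\sum|c|^2)$, with $\lambda=x/\sigma$, yields
$$\mathbb P(a^\top Wg>\sigma x,\ RR^\top\preceq I)\le e^{-x^2/2}.\tag{3}$$

Take the projectors of Lemma 2 for the matrix $S$ and $\eta=\varepsilon/d$. Apply (3) to all pairs from $\varepsilon$-nets of the unit spheres of $\mathbb R^p$ and $\operatorname{im}\Pi_j$, and to all signed coordinate pairs. The number of pairs is at most
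$$7d^2\varepsilon^{-1}(3/\varepsilon)^{p+2s}+2pd\le3d^2(3/\varepsilon)^{3s}.$$
Let $x$ be the square root in (1). Outside an event of probability at most $\delta$, calibration then implies
$$\|W\|\le d\sigma x,\qquad\|W\Pi_j\|\le\frac{\sigma x}{1-2\varepsilon}\quad\text{for all }j.$$
Consequently $|Wg'|\le(1+3.5\varepsilon)\sigma x|g'|$ on every $S^{-1}\mathcal L(\omega)$.

For $v\in\mathcal L(\omega)$, put $g:=G^{-1}v$ and $g':=S^{-1}v$. Calibration gives $|g'-g|\le(\varepsilon/d)|g|$. Since $\hat\Theta-\Theta_0=WG^{-1}$,
$$|(\hat\Theta-\Theta_0)v|=|Wg|\le\big[(1+3.5\varepsilon)(1+\varepsilon/3)+\varepsilon\big]\sigma x|g|\le\beta(\delta)|g|.\qquad∎$$

**Theorem 1.** *Let Assumption 1 hold, fix an instrument, and let $\beta=\beta(\delta)$. Outside an event of probability at most $\delta$, calibration implies the following for all $K$, $F$ and $\gamma$ simultaneously.*

*(a) If $K$ achieves $\gamma$ on $\Sigma_\beta$, then it achieves $\gamma$ for $\Theta_0$.*

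*(b) Let $K$ have degree at most $l$, with closed loop $\zeta(t+1)=A_K(\Theta)\zeta(t)+H_ze(t)$, $z=C_K\zeta$. If $X\succ0$ satisfies $X\succ A_K(\Theta)^\top XA_K(\Theta)+C_K^\top C_K$ on $\Sigma_\beta$, then the true closed loop is stable and $\|T\|_{\mathcal H_2}^2\le\operatorname{trace}H_z^\top XH_z$.*

*Conversely, for any $\delta'\in(0,1)$, outside an event of probability at most $\delta'$, calibration implies:*

*(c) Every $K$ that achieves $\gamma$ on $\mathcal B(\Theta_0,G,\beta+\beta(\delta'))$ achieves $\gamma$ on $\Sigma_\beta$.*

*Proof.* Part (a) follows from Lemmas 1 and 3. For (c), Lemma 3 and the triangle inequality give $\|\Theta-\Theta_0\|_G\le\beta+\beta(\delta')$ on $\Sigma_\beta$, and Lemma 1 applies.

In (b), stability follows from (a). In closed loop, $\varphi$ is a linear function of $\zeta$. Every $a$ with $|a|\le\beta|G^{-1}\varphi|$ equals $(\Theta-\hat\Theta)\varphi$ for some $\Theta\in\Sigma_\beta$. The classical S-lemma therefore gives $\alpha\ge0$ such that, for all $\zeta$ and $a$,
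$$|A_K(\hat\Theta)\zeta+H_za|_X^2-|\zeta|_X^2+|C_K\zeta|^2\le\alpha\big(|a|^2-\beta^2|G^{-1}\varphi|^2\big),$$
where $|\zeta|_X^2:=\zeta^\top X\zeta$.

Insert an impulse response of the true closed loop, with $a=(\Theta_0-\hat\Theta)\varphi$, and sum over $t\ge1$. Since $\varphi(0)=0$, the right-hand sum is nonpositive by (2) and Parseval's identity. Thus $\sum|z(t)|^2\le|\zeta(1)|_X^2$. Summing over the $p$ unit impulses proves (b). ∎

In particular, the linear matrix inequalities of [7] can be used unchanged with the bound (1). The controller may be designed and certified on the same data.

## IV. Informativity independent of the design method

In this section $e$ is i.i.d. $\mathcal N(0,\sigma^2I)$ and the system starts at rest. The input comes from a fixed causal, possibly randomized, policy. Write $\mathbb P_\Theta$ for the resulting law, and put
$$x_\delta:=\sqrt{2\ln(1/\delta)},\qquad\nu:=\min(p,2).$$

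**Definition 3.** A *design method* is a measurable, possibly randomized, map from the data to a controller or to an abstention. It is *$\delta$-sound* for $\gamma$ if, for every $\Theta$, the $\mathbb P_\Theta$-probability of returning a controller that does not achieve $\gamma$ for $\Theta$ is at most $\delta$.

By Theorem 1(a), the informativity test is $\delta$-sound. A general sound method need not return robust controllers, since each returned controller may fail on its own small set of systems. The next lemma shows that such failures are only marginally unstable.

**Lemma 4.** *Let $\mathcal A(\cdot)$ be an affine map from a compact convex body in $\mathbb R^k$ to complex square matrices. Suppose $\mathcal A$ is stable outside a fraction $\tau<1$ of the volume. Then its spectral radius is everywhere at most $(1+\tau^{1/(2k)})/(1-\tau^{1/(2k)})$.*

*Proof.* By continuity it suffices to treat an interior point. Put $\vartheta:=\tau^{1/k}$. As in [19], some segment from this point to the boundary has unstable fraction at most $\vartheta$. Otherwise, integration in polar coordinates would give an unstable volume fraction above $\vartheta^k$.

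Remez's inequality [20, Thm. 5.1.1] implies that a polynomial of degree at most $n$, bounded by one outside a fraction $\vartheta$ of an interval, is bounded on the interval by $((1+\sqrt\vartheta)/(1-\sqrt\vartheta))^n$. Along our segment, the real and imaginary parts of $\operatorname{trace}\mathcal A^n$ are polynomials of degree at most $n$. At stable points they are bounded by the dimension of $\mathcal A$. The claim follows because the spectral radius equals $\limsup_n|\operatorname{trace}\mathcal A^n|^{1/n}$. ∎

**Theorem 2.** *Let $\gamma=\infty$, or let $z(t)=F_1w(t-1)$ for some matrix $F_1$. For a fixed invertible $G_0$, put*
$$\kappa:=1+\|G_0\|\big(\|\Theta_0\|_F/\sigma+x_\delta\|G_0^{-1}\|\big),\qquad b:=\sqrt{10ps\ln(6l\kappa/\varepsilon)},$$
*and assume $x_\delta>b+1$. Suppose that, with $\mathbb P_{\Theta_0}$-probability at least $1/2$, a method that is $\delta$-sound for $\gamma$ returns a controller and $\Phi\Phi^\top\preceq G_0G_0^\top$. Then a single controller achieves $(1+\varepsilon)\gamma$ on $\mathcal B(\Theta_0,G_0,\rho)$, where*
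$$\rho:=(1-\varepsilon)\,\sigma\,(x_\delta-b-1)/\sqrt\nu .$$

The delay in $z$ does not affect the $\mathcal H_\infty$ norm, so every static weighting of $(y,u)$ is covered.

*Proof.* Let $\mathcal G$ be the event in the hypothesis, $K$ the returned controller, and $a:=x_\delta-b$.

*Step 1: one alternative system.* Let $\Theta=\Theta_0+\Delta$ with $\|\Delta G_0\|_F\le\sigma a$. Under $\mathbb P_{\Theta_0}$,
$$\ln\frac{d\mathbb P_\Theta}{d\mathbb P_{\Theta_0}}=U-\frac V2,\qquad U:=\sigma^{-2}\sum_te(t)^\top\Delta\varphi(t),\quad V:=\sigma^{-2}\|\Delta\Phi\|_F^2 .$$
On $\mathcal G$ we have $V\le a^2$. As in (3), $\mathbb P_{\Theta_0}(\mathcal G,\ U<-ab)\le e^{-b^2/2}$. On the rest of $\mathcal G$, the likelihood ratio is at least $e^{-ab-a^2/2}=\delta e^{b^2/2}$. Soundness at $\Theta$ gives
$$\mathbb P_{\Theta_0}(\mathcal G,\ K\text{ does not achieve }\gamma\text{ for }\Theta)\le2e^{-b^2/2}.\tag{4}$$

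*Step 2: most systems in finitely many slices.* Take the projectors of Lemma 2 for $G_0$ with accuracy $\varepsilon$. Define convex bodies of dimension at most $2ps$ by
$$\mathcal S_j:=\{\Theta_0+XG_0^{-1}\mid X=X\Pi_j,\ \|X\|_F\le\sigma(a-1)\}.$$
Put $\eta:=\varepsilon/(2l\kappa)$ and $\varrho:=1/(1+\eta)$. Let $\Lambda$ be the diagonal matrix with $\Psi(\varrho\xi)=\Lambda\Psi(\xi)$. Then $\|\Lambda^{-1}-I\|\le2l\eta\le1/\kappa$. For $\Theta\in\mathcal S_j$ we have $\|\Theta\|_F\|G_0\|\le\sigma\kappa$, and hence $\|(\Theta\Lambda^{-1}-\Theta_0)G_0\|_F\le\sigma a$.

Average (4) over each $\mathcal S_j\Lambda^{-1}$ and sum over $j$. Since $\mathbb P_{\Theta_0}(\mathcal G)\ge1/2$, there is a realization $K$ whose failure fraction in every $\mathcal S_j\Lambda^{-1}$ is at most
$$\frac{28d}{\varepsilon}e^{-b^2/2}=\frac{28d}{\varepsilon}\Big(\frac\eta3\Big)^{5ps}\le\Big(\frac\eta3\Big)^{4ps}.$$
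The last step uses $28d/\varepsilon\le56sl/\varepsilon\le(6l/\varepsilon)^s$. Fix this $K$.

*Step 3: all systems in the slices.* By the small-gain theorem, $K$ achieves $\gamma$ for $\Theta$ if and only if $A_K(\Theta+\Xi F)$ is stable for all complex $\Xi$ with $\|\Xi\|\le1/\gamma$. Fix such a $\Xi$ and apply Lemma 4 to $\Theta\mapsto A_K(\Theta\Lambda^{-1}+\Xi F)$ on $\mathcal S_j$. Its spectral radius is at most $(1+\eta/3)/(1-\eta/3)<1/\varrho$.

Define $K_\varrho(\xi):=K(\varrho\xi)$. Either $\Xi=0$ or $F\Lambda=\varrho F$, so
$$P_{\Theta+\varrho\Xi F,\,K_\varrho}(\xi)=P_{\Theta\Lambda^{-1}+\Xi F,\,K}(\varrho\xi).$$
The right side is nonsingular for $|\xi|\le1$. Therefore $K_\varrho$ achieves $\gamma/\varrho\le(1+\varepsilon)\gamma$ on every $\mathcal S_j$.

*Step 4: the whole ball.* Let $\|\Delta G_0\|\le\rho$. Suppose $\Theta_0+\Delta$ has a witness for $(K_\varrho,\gamma/\varrho)$, with regressor $v$. Let the columns of $O$ be an orthonormal basis of $G_0^{-1}\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v)$. For some $j$, all singular values of $\Pi_jO$ are at least $1-\varepsilon$. The matrix $X:=\Delta G_0O(\Pi_jO)^\dagger$ satisfies
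$$X=X\Pi_j,\qquad XO=\Delta G_0O,\qquad\|X\|_F\le\frac{\sqrt\nu\,\rho}{1-\varepsilon}=\sigma(a-1).$$
Thus $\Theta_0+XG_0^{-1}\in\mathcal S_j$ has the same witness, contradicting Step 3. Apply (W). ∎

## V. Example: experiments with white excitation

We now evaluate both bounds for a standard class of experiments.

**Assumption 2.** We have $l\ge2$, $\sigma=1$, and the system starts at rest. The input satisfies $K_0(q^{-1})w=e_u$, where $K_0$ is a stabilizing controller of degree at most $l$, and $\operatorname{col}(e,e_u)$ is standard Gaussian white noise. The matrix $P_0:=P_{\Theta_0,K_0}$ satisfies $\|P_0\|_\infty\le\kappa_0$ and $\|P_0^{-1}\|_\infty\le\kappa_0$.

The choice $K_0=[0\ \ I]$ is an open-loop experiment on a stable system. Soundness still refers to all $\Theta$, so a method cannot presume that $K_0$ stabilizes. We use the standard instrument. The stationary covariance of the regressor is
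$$\bar Q:=\frac1{2\pi}\int_0^{2\pi}(\Psi P_0^{-1})(\Psi P_0^{-1})^*\,d\omega,\qquad\kappa_0^{-2}I\preceq\bar Q\preceq\kappa_0^2I.$$

Below, $c$ and $c_i$ denote positive constants that depend only on $s$, $\kappa_0$ and $\varepsilon$. The value of $c$ may change between occurrences. We repeatedly use a consequence of Bernstein's inequality: the supremum of a trigonometric polynomial of degree $O(l)$ is at most twice its maximum on a grid of $O(l)$ points.

### A. The threshold data length

**Lemma 5.** *Under Assumption 2, if $N\ge c\,l\ln^4l$, then with probability at least $0.95$ the instrument is calibrated and*
$$GG^\top\succeq(1-3\varepsilon)N\bar Q,\qquad\Phi\Phi^\top\preceq(1+\varepsilon)N\bar Q.$$

*Proof.* Consider an interval $I$ of length $n\ge l$ and a number $\lambda\ge\ln(2l)$. We claim that $Q_I:=\sum_I\varphi\varphi^\top$ satisfies
$$\|Q_I-n\bar Q\|\le c(\sqrt{nl\lambda}+l\lambda)\tag{5}$$
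with probability at least $1-e^{-\lambda}$.

Consider first the mean. Bernstein's inequality gives $\|P_0'(\xi)\|\le l\kappa_0\max(1,|\xi|)^l$. Hence $P_0^{-1}$ is holomorphic and bounded by $2\kappa_0$ on $|\xi|\le1+c_1/l$. For a unit vector $a$, the Taylor coefficients $h_k$ of $a^\top\Psi P_0^{-1}$ thus satisfy $\sum_k|h_k|^2(1+c_1/l)^{2k}\le c$. Since
$$a^\top\big(\bar Q-\mathbb E\varphi(t)\varphi(t)^\top\big)a=\sum_{k>t}|h_k|^2,$$
summation over $t$ gives $\|\mathbb EQ_I-n\bar Q\|\le cl$.

For the fluctuation, let $\tilde w$ equal $w$ on $I$ and zero elsewhere. Put $\tilde\varphi:=\Psi(q^{-1})\tilde w$ and $\tilde Q:=\sum_{t\in\mathbb Z}\tilde\varphi\tilde\varphi^\top$. This is a submatrix of the block Toeplitz operator with symbol
$$\sum_{|k|\le l}e^{ik\omega}\sum_t\tilde w(t+k)\tilde w(t)^\top .$$
Each entry of the symbol is a quadratic form in standard Gaussian variables, with spectral norm at most $cl$ and Frobenius norm at most $c\sqrt{nl}$. By the Hanson–Wright inequality [21, Thm. 6.2.1], a form with matrix $Z$ deviates from its mean by $O(\|Z\|_F\sqrt\lambda+\|Z\|\lambda)$, except with probability $O(e^{-\lambda})$. A union bound over the frequency grid bounds $\|\tilde Q-\mathbb E\tilde Q\|$ by the right side of (5), except with probability $e^{-\lambda}/2$.

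The difference $Q_I-\tilde Q$ is a signed sum of three boundary Gram matrices with $l$ terms each. The norm of each is at most $\sup_\omega|\sum_tw(t)e^{it\omega}|^2$, where the sum runs over at most $2l$ consecutive times. These sums are Gaussian with variance at most $cl$. Using the grid again, the boundary terms are at most $cl\lambda$ in expectation, and also except with probability $e^{-\lambda}/2$. This proves (5).

Apply (5) to each block and to the whole record, with $\lambda=\ln(40ln_b)$. If $N\ge c\,n_b^3l\lambda$, all these Gram matrices lie between $(1\pm\mu/3)|I|\bar Q$. Since $n_b\le c\ln l$, Proposition 1 completes the proof. ∎

Let $\rho_*(\gamma)$ be the supremum of the radii $\rho$ for which one controller achieves $\gamma$ on $\mathcal B(\Theta_0,\bar Q^{1/2},\rho)$, or zero if there are none. Define
$$N_*(\gamma):=\frac{2\ln(1/\delta)}{\rho_*(\gamma)^2}.$$

**Theorem 3.** *Let Assumption 2 hold, $\theta\in(0,1)$ and $\varepsilon=\theta/50$. There is $c_0=c_0(s,\kappa_0,\theta)$ such that the following hold whenever $N\ge c_0l\ln^4l$ and $\delta\le N^{-c_0}$.*

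*(a) If $N\ge(1+\theta)N_*(\gamma)$, then the data are informative for performance $\gamma$ with probability at least $0.9$.*

*(b) Let $\gamma=\infty$ or $z(t)=F_1w(t-1)$. If $N\le(1-\theta)N_*((1+\theta)\gamma)/\nu$, then no method that is $\delta$-sound for $\gamma$ returns a controller with $\mathbb P_{\Theta_0}$-probability $3/4$ or more.*

*Proof.* (a) For large $c_0$, we have $\beta(\delta)+\beta(0.05)\le(1+6\varepsilon)x_\delta$. On the event of Lemma 5, the ball in Theorem 1(c) with $\delta'=0.05$ lies in $\mathcal B(\Theta_0,\bar Q^{1/2},\rho)$, where
$$\rho=\frac{(1+6\varepsilon)x_\delta}{\sqrt{(1-3\varepsilon)N}}<\rho_*(\gamma).$$
Theorem 1(c) gives the claim.

(b) Suppose such a method exists. By Lemma 5, the probability hypothesis of Theorem 2 holds with $G_0=((1+\varepsilon)N\bar Q)^{1/2}$. Parseval's identity gives $\|\Theta_0\|_F\le c$, so $\kappa\le c(\sqrt N+x_\delta)$. Hence $b+1\le\varepsilon x_\delta$ for large $c_0$. Theorem 2 now yields
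$$\rho_*((1+\theta)\gamma)\ge\frac{(1-\varepsilon)^2x_\delta}{\sqrt{\nu(1+\varepsilon)N}}>\frac{\sqrt{1-\theta}\;x_\delta}{\sqrt{\nu N}},$$
contrary to the assumption on $N$. ∎

For stabilization with one output, $N_*(\infty)$ is therefore a sharp threshold in this range, and the cross-covariance test attains it.

### B. Comparison with sets that contain the true system

Call the solution set of a convex quadratic inequality in $\Theta$ an *ellipsoid*, allowing degenerate and unbounded cases. For $p=1$, this includes least-squares confidence regions and the sets of [6], [7], for every instrument and every bound.

**Lemma 6.** *Let $p=m=1$, $l\ge2$ and $L\in\mathbb R^{l\times l}$. Suppose one controller stabilizes all systems $(A+\sum_{k=1}^l(Lx)_k\xi^k,\,B)$ with $x\in\mathbb R^l$, $|x|\le1$. Then $|\det L|\le(c/\sqrt l)^l$ for an absolute constant $c$.*

*Proof.* The function $T_0:=C/(AC-BD)$ is holomorphic on the closed unit disk, and $T_0(0)=1$. Put $f(\xi):=T_0(\xi)L^\top\operatorname{col}(\xi,\dots,\xi^l)$ and $f_x:=x^\top f$. Stability means that $1+f_x$ has no zeros in the disk for real $|x|\le1$.

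For a real unit vector $x$, the function $f_x$ thus omits $(-\infty,-1]\cup[1,\infty)$. So $\arcsin f_x$ maps the disk into the strip $|\operatorname{Re}(\cdot)|<\pi/2$. The Schwarz–Pick lemma gives $|f_x'|\le2|1-f_x^2|^{1/2}/(1-|\xi|^2)$. By homogeneity,
$$|f_x'|\le\frac{2(|x|+|f_x|)}{1-|\xi|^2},\qquad x\in\mathbb R^l .$$

Fix $\xi$. The convex set $\{f_x(\xi)\mid x\in\mathbb R^l,|x|\le1\}$ omits $1$. Separation gives a unimodular $\alpha$ with $|\operatorname{Re}(\alpha f(\xi))|\le1$. For complex $x$ it follows that $|f_{\bar x}|\le|f_x|+2|x|$. Hence $|f_{\operatorname{Re}x}|$ and $|f_{\operatorname{Im}x}|$ are at most $|f_x|+|x|$, and
$$|f_x'|\le\frac{4(2|x|+|f_x|)}{1-|\xi|^2},\qquad x\in\mathbb C^l.\tag{6}$$

Take $l$ equally spaced points $\xi_j$ on the circle of radius $1-1/l$. By Jensen's formula, they can be rotated so that $\prod_j|T_0(\xi_j)|\ge1$. Apply Grönwall's inequality to (6). Along the radius from $0$, where $f$ vanishes, it gives $|f(\xi_1)|\le8l^2$. Along the arc from $\xi_{j-1}$ to $\xi_j$, it shows that $f_x(\xi_{j-1})=0$ implies $|f_x(\xi_j)|\le2e^{4\pi}|x|$. Thus $f(\xi_j)$ is within $2e^{4\pi}$ of $\mathbb Cf(\xi_{j-1})$.

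The Vandermonde determinant and Gram–Schmidt orthogonalization now give
$$|\det L|\,(1-1/l)^{l(l+1)/2}\,l^{l/2}\le\big|\det[f(\xi_1)\cdots f(\xi_l)]\big|\le8l^2(2e^{4\pi})^{l-1}.$$
Finally, $(1-1/l)^{(l+1)/2}\ge1/3$. ∎

**Theorem 4.** *Let Assumption 2 hold, $\varepsilon=0.1$ and $\delta\le1/2$.*

*(a) Let $K$ stabilize $\Theta_0$ with $\mathcal H_\infty$ gain at most $g$ from $e$ to $w$. If*
$$N\ge c\,l\,\big(g^2\ln(l/\delta)+\ln^4l\big),$$
*then with probability at least $0.9$ the instrument is calibrated and $K$ stabilizes $\Sigma_\beta$ with a common quadratic Lyapunov function.*

*(b) Let $p=m=1$, $l\ge c$ and $N\le l^2/c$. Consider any measurable rule that maps the data to an ellipsoid $\mathcal E$. There is a system $\Theta$, obtained from $\Theta_0$ by adding to $A$ a polynomial $\tilde A$ with $\|\tilde A\|_\infty\le1/(2\kappa_0)$, such that*
$$\mathbb P_\Theta(\Theta\in\mathcal E\text{ and some controller stabilizes all of }\mathcal E)\le1/4 .$$

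All systems in (b) satisfy Assumption 2 with constant $2\kappa_0$. Part (a) applies to each of them with $K=K_0$ and $g=2\kappa_0$. The gap between $l\ln^4l$ and $l^2$ therefore occurs on the same systems and experiments.

*Proof.* (a) Work on the events of Lemma 5 and of Lemma 3 at level $0.05$. Let $|\xi|=1$, $w\ne0$, $K(\xi)w=0$ and $v=\Psi(\xi)w$. Then $|G^{-1}v|\le c\sqrt{l/N}\,|w|$. Since $\beta+\beta(0.05)\le c\sqrt{\ln(l/\delta)}$,
$$|w_y-\Theta_0v|\ge|w|/g>(\beta+\beta(0.05))\,|G^{-1}v|.$$
By (2), $|w_y-\Theta v|>\beta|G^{-1}v|$ on the segment from $\Theta_0$ to $\hat\Theta$. So $K$ stabilizes $\hat\Theta$ by (W), and that closed loop has gain below one from $e$ to $\beta G^{-1}\varphi$. The bounded real lemma supplies a quadratic storage function. It is a strict Lyapunov function for every feedback $e=\Delta\varphi$ with $\|\Delta G\|\le\beta$.

(b) Suppose one controller stabilizes $\mathcal E$. Consider the section of $\mathcal E$ on which $B$ has its true value. It cannot be unbounded with nonempty interior, since it would then contain bounded ellipsoids of arbitrary volume, contrary to Lemma 6. The unit ball of $\mathbb R^l$ has volume at most $(2\pi e/l)^{l/2}$. By Lemma 6, the section therefore has volume at most $(c_2/l)^l$.

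Put $c_3:=ec_2$. Let $\mathcal P$ be the set of $a\in[-c_3/l,c_3/l]^l$ for which $\tilde A:=\sum_{k=1}^la_k\xi^k$ satisfies $\|\tilde A\|_\infty\le1/(2\kappa_0)$. Hoeffding's inequality on the frequency grid shows that $\mathcal P$ fills at least half of the cube for large $l$.

Draw $a$ uniformly from $\mathcal P$, and let $\Theta$ be the corresponding system. Let $\bar p$ be the probability of the event in (b) when the data come from $\Theta$. If the data instead come from $\Theta_0$, independently of $a$, the volume bounds make this probability at most $e^{-l}$. The Kullback–Leibler divergence between the two joint laws is the average of
$$\frac12\sum_t\mathbb E_\Theta|\tilde A(q^{-1})y(t)|^2\le2\kappa_0^2N|a|^2\le2\kappa_0^2c_3^2N/l .$$
The data-processing inequality gives $\bar p\,l\le2\kappa_0^2c_3^2N/l+\ln2$. Hence $\bar p\le1/4$ for a suitable $c$, and some $a\in\mathcal P$ has the required property. ∎

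## VI. Concluding remarks

An informativity test can be valid although its set of compatible systems excludes the true system. With calibrated instruments, it suffices to bound the estimation error along sinusoidal regressors, at a cost logarithmic in the lag. In the setting of Theorem 3, the resulting test is essentially optimal among all methods for single-output stabilization. For scalar systems, insisting on an ellipsoid that contains the true system nearly squares the worst-case dependence of the data length on the lag.

The results have limits. The bound (1) gives no improvement in order for input-state data, where $l=1$ and $p$ is the state dimension. The converse requires Gaussian white noise and small $\delta$, and leaves a factor two for several outputs. Theorem 3 concerns informativity as in Definition 2, and requiring a common Lyapunov function can add conservatism, although Theorem 4(a) holds with one. The constants in the calibration scheme and in Lemma 6 are large, and no numerical advantage at small lags is claimed.
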